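# Minimal Width for Universality of Deep Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spiking neural network (SNN), each neuron passes one bit per time step to the next layer. Wide SNNs are known to be universal, but the smallest width at which deep SNNs are universal has not been determined. We study this question for discrete-time leaky integrate-and-fire neurons. For uniform approximation of continuous causal maps from sequences in $\mathbb R^{d_x}$ to sequences in $\mathbb R^{d_y}$, we prove that the minimal width is exactly $\max\{d_x,d_y\}$. In particular, a chain of single neurons is a universal approximator for scalar sequences. At this width, depth and latency remain polynomial in the resolution and in the circuit size of the target. We also show that width $\max\{d_x+1,d_y\}$ suffices to compute every causal map between spike trains without error or delay. This is optimal when $d_x\le d_y$ and within one of optimal otherwise. Finally, we obtain exact minimal widths for recurrent SNNs and for leak-free SNNs with static inputs.

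## 1 Introduction

Universal approximation theorems describe the functions that a network architecture can express. Their classical form lets the width grow with the required accuracy. A later form fixes the width and lets the depth grow. Since a network that is too narrow fails at every depth, this raises the problem of finding the *minimal width* $w_{\min}$ for universality.

For multi-layer perceptrons (MLPs), the answer depends on the activation function. No activation works below width $\max\{d_x,d_y\}$ (Cai, 2023), and ReLU networks need at least $d_x+1$ neurons per layer for uniform approximation (Hanin and Sellke, 2017). Upper bounds are usually proved by letting a few neurons carry real numbers, such as inputs, partial sums or codewords, from layer to layer.

*Spiking neural networks* (Maass, 1997) are the standard model of neuromorphic computing. A spiking neuron holds a real membrane potential, but the next layer sees only whether it fires. A narrow SNN therefore has no real-valued registers between its layers. It can use time in place of space, but its weights are shared across time steps, and information moves only forward in time.

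In this study, we show that one layer can relay all of its input spikes while editing a single one of them. The time of the edit, and the test that controls it, are kept in the potential of a relaying neuron, so no spare neuron is needed. A deep SNN can then use its own spike train as a rewritable memory. Table 1 lists the resulting widths.

| Network | Function class | Result |
|---|---|---|
| SNN | continuous, causal | $w_{\min}=\max\{d_x,d_y\}$ |
| | spike trains, $d_x\le d_y$ | $w_{\min}=\max\{d_x+1,d_y\}$ |
| | spike trains, $d_x>d_y$ | $d_x\le w_{\min}\le d_x+1$ |
| Recurrent SNN | continuous, causal | $w_{\min}=\max\{d_x,d_y\}$ |
| | spike trains | $w_{\min}=\max\{d_x,d_y\}+\mathbf 1\{d_x=d_y\}$ |
| Leak-free SNN | continuous, static | $w_{\min}=\max\{d_x,d_y,2\}$ |
| Hard-reset SNN | continuous, causal; spike trains | $\max\{d_x,d_y\}\le w_{\min}\le\max\{d_x+1,d_y\}$ |

*Table 1: Minimal widths of deep SNNs. Continuous functions are approximated uniformly, and maps between spike trains are computed exactly. No bound depends on the length of the sequence.*

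### 1.1 Summary of Contributions

- Width $\max\{d_x,d_y\}$ is necessary and sufficient for approximating continuous causal functions (Theorem 2). At this width, an SNN simulates any causal Boolean circuit with polynomial overhead (Proposition 5).
- Width $\max\{d_x+1,d_y\}$ suffices for computing every causal map between spike trains, with depth optimal up to a factor polynomial in the number of time steps (Theorem 7 and Remark 12).
- We determine the minimal width for recurrent SNNs, and for leak-free SNNs with static inputs (Theorems 14 and 15).

### 1.2 Organization

Section 2 reviews earlier work. Section 3 defines the model and the editing layer. Sections 4 and 5 treat continuous functions and spike trains, and Section 6 treats other neuron models. Sections 7 and 8 discuss the results and conclude. The longer calculations with potentials are in the appendices.

## 2 Related Works

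Hanin and Sellke (2017) showed that the minimal width of ReLU MLPs in the uniform norm lies between $d_x+1$ and $d_x+d_y$. Kidger and Lyons (2020) treated general activations. Hwang (2023) gave a topological characterization for leaky ReLU, which yields width four when $d_x=d_y=2$. In $L^p$, the ReLU value is $\max\{d_x+1,d_y\}$ on the whole space (Park et al., 2021) and $\max\{d_x,d_y,2\}$ on a cube (Kim et al., 2024). Cai (2023) attained $\max\{d_x,d_y\}$ uniformly by combining the floor function with a specially designed activation. Vardi et al. (2022) simulated wide scalar-valued ReLU networks at width $\max\{d_x+2,10\}$ with polynomial overhead, with high probability over the input. For recurrent networks with real-valued outputs, Song et al. (2023) proved bounds independent of the sequence length, including $d_x+d_y+3$ for ReLU in the uniform norm.

Universality of SNNs has been studied in several models. Maass (1997) and Neuman et al. (2024) encode real numbers in firing times. Ramaswamy and Banerjee (2014) characterize the transformations of spike trains performed by feedforward networks of abstract neurons. Hundrieser et al. (2025) prove a universal representation property for spike-train functions with near-optimal numbers of neurons and weights. Nguyen et al. (2025) prove universal approximation for the discrete-time neuron used here, with a width that grows with the accuracy.

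To our knowledge, these studies do not address the minimal width. For static inputs, an upper bound such as $d_x+d_y$ follows by replacing each ReLU with the firing rate of a leak-free neuron (Rueckauer et al., 2017). That method inherits the lower bounds for ReLU networks, and it provides no memory for sequences.

## 3 Terminologies and Notations

A *spike train* with $w$ *channels* and $T$ time steps is an array $z\in\{0,1\}^{w\times T}$. We call its column $z[t]$ a *token* and the position of an entry $z_i[t]$ a *slot*. Unmarked norms are maximum norms.

- **Spiking layer.** A layer has a weight matrix $W$, a bias $b$, an initial potential $u[0]$, and a leak $\beta\in[0,1]$. It maps an input $z$ to the spike train $s$ defined by
$$
v[t]=\beta u[t-1]+Wz[t]+b,\qquad s[t]=\mathbf 1\{v[t]\ge1\},\qquad u[t]=v[t]-s[t]. \tag{1}
$$
This is the leaky integrate-and-fire model with reset by subtraction. As in Nguyen et al. (2025), the leak and initial potential are parameters of the layer. The threshold is normalized to one.

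- **Network architecture.** An SNN is a composition of layers, without skip connections. Its *depth* is the number of layers. Its *width* is the largest number of neurons in a layer, including the last.

- **Real-valued input and output.** Let $\Omega=[0,1]^{d_x}$ and $x=(x_1,\dots,x_N)\in\Omega^N$. Time is divided into $N$ *windows* of $r$ steps, where $r$ is the *latency*. Throughout window $j$, the first layer receives $x_j$. The output is $\mathcal N(x)_j=Q\bar s_j+q\in\mathbb R^{d_y}$, where $\bar s_j$ is the average spike vector of the last layer in that window. The matrix $Q$ and vector $q$ do not depend on $j$.

A map between sequences is *causal* if its $j$-th output depends only on its first $j$ inputs. We consider two target classes. The first consists of the continuous causal maps $\Omega^N\to(\mathbb R^{d_y})^N$, for all $N$; the case $N=1$ is called *static*. The second consists of the causal maps $\{0,1\}^{d_x\times T}\to\{0,1\}^{d_y\times T}$, for all $T$. For the second class, the spike train is fed directly to the first layer, and the last layer must emit the target train.

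If a neuron starts at potential zero and receives a current in $\{0,1\}$, its spikes equal its current. Hence, for any leak, one layer can copy, negate, or discard channels and add silent ones.

We end this section with the main tool. Given a leak $\beta$ and $c\in\mathbb R^w$, put
$$
E_c[t]=\sum_{\tau=1}^t\beta^{t-\tau}\langle c,z[\tau]\rangle .
$$
A *test at time $t$* is a condition of the form $E_c[t]\ge h$. Constant conditions are tests. Since there are finitely many spike trains, the negation of a test is also a test.

**Lemma 1.** *Fix $T$, $\beta\in(0,1]$, a channel $i$, and a test $\varphi$ at time $t$. There is a layer of width $w$ and leak $\beta$ that copies every $z\in\{0,1\}^{w\times T}$ with the following exception. It changes to $1$ the first $0$ of channel $i$ at a time $\ge t$ if $\varphi$ holds, and at a time $\ge t+1$ if $\varphi$ fails. If there is no such $0$, nothing changes.*

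*Sketch of proof.* The complete proof is in Appendix A. A neuron with unit input weight copies its input while its remaining potential lies in $[0,1)$. We let this potential drift slowly through $1$ at time $t$ and add a much smaller multiple of $E_c-h$. After one extra spike, the reset keeps the potential below $1$ until time $T$. ∎

Song et al. (2023) use a bias as a clock to overcome weight sharing. Their clock occupies a separate coordinate, whereas this one is held by the neuron that relays the data.

We denote the layer of Lemma 1 by $\mathrm{Ins}^\varphi_t$. Negating channel $i$ before and after such a layer gives the three-layer operation $\mathrm{Del}^\varphi_t$, which changes the corresponding first $1$ to $0$. The test can be rewritten for the negated channel by changing the sign of $c_i$ and shifting $h$. We omit $\varphi$ when it always holds.

## 4 Universal Approximation for Deep SNN in Continuous Function Space

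**Theorem 2 (Universal approximation theorem of deep SNN).** *Let $f:\Omega^N\to(\mathbb R^{d_y})^N$ be continuous and causal, and let $\epsilon>0$. There is an SNN $\mathcal N$ of width $\max\{d_x,d_y\}$ such that*
$$
\sup_{x\in\Omega^N}\|f(x)-\mathcal N(x)\|<\epsilon .
$$
*Its first layer has leak $1$, and its other layers may have any prescribed leak $\beta\in(0,1/2]$. No smaller width is universal, even for $N=1$ and arbitrary leaks.*

Subsection 4.1 stores rewritable bits in a spike train. Subsection 4.2 uses them to evaluate a circuit, and Subsection 4.3 completes the proof. The division into quantization, discrete computation and decoding follows Park et al. (2021). Throughout this section, $\beta\in(0,1/2]$.

### 4.1 Storing and rewriting a bit

A *cell* at time $t$ on channel $i$ consists of the slots $t,t+1,t+2$. It holds the bit $1$ if they read $100$, and the bit $0$ if they read $001$. The last two slots absorb the edit when a test fails.

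**Lemma 3.** *Consider a set of spike trains that all have a cell at time $t$ on channel $i$. Let $k$ be a channel, with $z_k[t]=0$ on this set if $k\ne i$. Suppose the word $\omega=(z_k[t-\ell],\dots,z_k[t-1])$ takes at most $m$ values on the set. Then, for any Boolean function $g$, $O(m)$ layers replace the bit in the cell by $g(\omega)$ and change nothing else.*

*Proof.* The operations $\mathrm{Ins}_t^\varphi,\mathrm{Del}_{t+1}$, in this order, set the bit to $1$ if $\varphi$ holds and preserve it otherwise:
$$
100\to110\to100,\qquad 001\xrightarrow{\varphi}101\to100,\qquad 001\xrightarrow{\neg\varphi}011\to001 .
$$
Likewise, $\mathrm{Ins}_{t+1},\mathrm{Del}_t^\varphi,\mathrm{Ins}_{t+1},\mathrm{Del}_{t+1}$ set it to $0$ if $\varphi$ holds and preserve it otherwise:
$$
\begin{aligned}
&001\to011\to001\to011\to001,\\
&100\to110\xrightarrow{\varphi}010\to011\to001,\\
&100\to110\xrightarrow{\neg\varphi}100\to110\to100 .
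\end{aligned}
$$

Order words by their last differing position, and list the possible values as $\omega_1<\dots<\omega_m$. Since $\beta\le1/2$, each weight $\beta^{t-\tau}$ exceeds the sum of all earlier weights. Therefore
$$
\omega\ge\omega_j\quad\Longleftrightarrow\quad\sum_{\tau<t}\beta^{t-\tau}z_k[\tau]\ \ge\sum_{\tau=t-\ell}^{t-1}\beta^{t-\tau}\omega_j[\tau].
$$
The sum over $\tau<t$ equals $E_{e_k}[t]-z_k[t]$, and $z_k[t]$ is known whenever the test matters. Indeed, it is $0$ if $k\ne i$. If $k=i$, the test affects $\mathrm{Ins}_t^\varphi$ only when $z_i[t]=0$, and $\mathrm{Del}_t^\varphi$ only when $z_i[t]=1$.

We can therefore execute "if $\omega\ge\omega_j$, set the bit to $g(\omega_j)$" for $j=1,\dots,m$. The last instruction that applies leaves $g(\omega)$. ∎

Both values of a cell contain one spike, so a firing rate does not distinguish them. The next layer turns timing into a rate.

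**Lemma 4.** *One layer with leak $\beta$ computes $s_i[t]=z_i[t]z_i[t-1]$ for all $i$ and $t\le T$, where $z[0]=0$.*

*Proof.* If $z_i[t]=z_i[t-1]=1$, then $E_{e_i}[t]\ge1+\beta$. Otherwise, $E_{e_i}[t]\le1+\beta-\gamma$ for some $\gamma>0$ depending only on $\beta$ and $T$. Give neuron $i$ the weight $2/\gamma$ on channel $i$, the initial potential $\rho=2-2(1+\beta)/\gamma$, and the bias $(1-\beta)\rho$. Then
$$
v_i[t]=2+\frac2\gamma\bigl(E_{e_i}[t]-1-\beta\bigr)-\sum_{\tau<t}\beta^{t-\tau}s_i[\tau].
$$
The last sum lies in $[0,1)$. Thus $v_i[t]>1$ in the first case and $v_i[t]\le0$ in the second. ∎

### 4.2 Simulation of a Boolean circuit

Let $K\ge2$. A *causal circuit of resolution $K$* is a NAND circuit $\Gamma$ that maps $n_1,\dots,n_N\in\{0,\dots,K\}^{d_x}$ to $\Gamma(n)_1,\dots,\Gamma(n)_N\in\{0,\dots,K\}^{d_y}$, all written in binary. We require that no path leads from $n_{j'}$ to $\Gamma(n)_j$ when $j'>j$. Put $G=12+5d_y$.

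**Proposition 5.** *For every such circuit, there is an SNN $\mathcal N$ of width $\max\{d_x,d_y\}$, with leaks as in Theorem 2, having the following property. For each $x\in\Omega^N$, there is a circuit input $n$ with*
$$
\|n-Kx\|<1,\qquad \|\mathcal N(x)-\Gamma(n)/K\|\le 5G/K .
$$
*The depth and latency are polynomial in $K,N,d_x,d_y$ and the size of $\Gamma$.*

*Proof.* Append gates computing the bits $\mathbf 1\{\Gamma(n)_{j,i}\ge\mu\}$ for $1\le\mu\le K$. Let $S$ be the resulting number of nodes, counting both input bits and gates. The *stage* of a node is the largest $j$ such that it can be reached from $n_j$.

Put $M=K^2+GS$. Divide each window into three consecutive blocks:

- a *reading block* of length $K^2$;
- a *working block* of $S+KM$ groups, each of length $G$;
- a *discard block* of length $4GM$.

Then $r=M+GKM+4GM$. Since $K\ge2$,
$$
r/K+1<4GM. \tag{2}
$$

*Step 1: quantization.* In the first layer, neuron $i\le d_x$ has leak $1$, initial potential $0$, and current $x_{j,i}/K$ in window $j$. Any other neurons are silent.

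If neuron $i$ enters the window at potential $u\in[0,1)$, it fires $\lfloor u+\tau x_{j,i}/K\rfloor$ times in the first $\tau$ steps. Its count $n_{j,i}$ in the reading block therefore belongs to $\{0,\dots,K\}$ and differs from $Kx_{j,i}$ by less than one.

Call its full output in this window the *raw word*. By (2), this word has fewer than $4GM$ spikes. It is determined by the position of $(u,x_{j,i})$ relative to at most $r^2$ lines in the plane. Hence there are $O(r^4)$ possible raw words.

*Step 2: clearing the working block.* Fix a channel and a window. Let $t_0$ and $t_1$ be the first times of its working and discard blocks. Apply $\mathrm{Ins}_{t_1}$ and then $\mathrm{Del}_{t_0}$.

The discard block contains a zero, so the insertion takes place inside it. Afterwards, slot $t_1$ holds a spike. The deletion therefore takes place in $[t_0,t_1]$, and it removes a spike from the working block if there is one. The total count in the window is unchanged, so we may repeat this pair of operations.

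After $r$ repetitions, the working block is empty. The reading block and the other windows are untouched, and the discard block is a function of the raw word. We do this for every channel and window.

*Step 3: creating cells.* An insertion at an empty slot changes exactly that slot, so we can write any fixed pattern in the working blocks. In the first twelve time steps of each group, put three cells $A,B,C$ on channel $1$, each preceded by a zero. Then, for $i=1,\dots,d_y$, use the next five time steps to put $0,1$ and a cell $O_i$ on channel $i$.

All cells initially hold $0$, and all other slots are empty. In particular, the other channels are silent at the first slot of any cell, as Lemma 3 requires.

*Step 4: loading the input.* Assign the nodes of stage $j$, in topological order, to cells $C$ among the first $S$ groups of window $j$. Write the digits of $n_{j,1}$ into their cells, and then those of $n_{j,2},\dots,n_{j,d_x}$.

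To write a digit of $n_{j,i}$, apply Lemma 3 to the word on channel $i$ from the start of the window to the cell. At that moment, this word is a function of one raw word, so it has $O(r^4)$ values. It determines the digit because it contains the reading block.

*Step 5: evaluating the gates.* Number the groups consecutively across windows. For any cell, consider the word on channel $1$ from the start of the preceding group to that cell. It contains at most eight cells and, at a window boundary, one discard block and one reading block. It thus has $O(r^8)$ values. By Lemma 3, we can overwrite the cell with any function of the cells in this word.

Process the gates in topological order. Copy the first argument of a gate from its cell $C$ through the successive cells $A$, up to the group of the gate. Carry the second argument through the cells $B$. Then write the NAND of $A$ and $B$ into $C$.

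Next, divide the last $KM$ groups of window $j$ into $K$ batches of $M$ groups. Carry the bit $\mathbf 1\{\Gamma(n)_{j,i}\ge\mu\}$ to each cell $O_i$ of batch $\mu$. This bit has stage at most $j$, so it only moves forward in time. Exactly $M\Gamma(n)_{j,i}$ cells $O_i$ in the window now hold $1$.

*Step 6: decoding.* Apply Lemma 4. Within a working block, two consecutive spikes occur exactly when a cell $O_i$ holds $1$, the first being the fixed spike before that cell. The count of channel $i$ in window $j$ becomes
$$
M\Gamma(n)_{j,i}+e,\qquad 0\le e\le K^2+4GM\le5GM .
$$
Choose the readout to divide the first $d_y$ counts by $KM$. This gives the error bound. Each step uses polynomially many layers of width $\max\{d_x,d_y\}$. ∎

### 4.3 Proof of Theorem 2

*Proof.* After an affine change absorbed in the readout, assume that all coordinates of $f$ lie in $[0,1]$. Since $f$ is causal, a causal circuit computes $\Gamma(n)=\lfloor Kf(n/K)\rfloor$. Proposition 5 gives
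$$
\|\mathcal N(x)-f(x)\|\le\sup_{\|x'-x''\|\le1/K}\|f(x')-f(x'')\|+\frac{5G+1}{K}, \tag{3}
$$
which tends to zero as $K\to\infty$.

For the lower bound, take $N=1$ and use the dimension argument familiar from MLPs (Cai, 2023). If the width is below $d_x$, the first weight matrix annihilates a Euclidean unit vector $\xi$. The center $x_0$ of $\Omega$ and the point $x_0+\xi/2$ then give the same output. The error for $f(x)=\|x-x_0\|_2e_1$ is at least $1/4$.

If the width is below $d_y$, all outputs lie in a hyperplane $\langle\nu,y\rangle=h$ with $\|\nu\|_1=1$. Choose $f$ whose range contains $0,e_1,\dots,e_{d_y}$. Error at most $\epsilon$ implies $|h|\le\epsilon$ and $|\nu_i|\le2\epsilon$ for every $i$. Hence $\epsilon\ge1/(2d_y)$. ∎

**Corollary 6.** *Let $f:\Omega\to[0,1]^{d_y}$ be $\Lambda$-Lipschitz and computed by a ReLU network with rational parameters and description length $B$. An SNN of width $\max\{d_x,d_y\}$ approximates $f$ uniformly within $\epsilon$, with depth and latency polynomial in $B$, $\Lambda$ and $1/\epsilon$.*

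*Proof.* Evaluating the ReLU network exactly at $n/K$ takes time polynomial in $B$ and $\log K$. Thus $\Gamma$ has polynomial size. Take $K>(\Lambda+5G+1)/\epsilon$ in (3). ∎

## 5 Universal Representation for Deep SNN on Spike Trains

When the input is itself a spike train, every slot may carry information, and there is no working block to clear.

**Theorem 7 (Universal representation theorem of deep SNN).** *Fix $\beta\in(0,1/2]$. Every causal map $F:\{0,1\}^{d_x\times T}\to\{0,1\}^{d_y\times T}$ is computed by an SNN with leak $\beta$, width $w=\max\{d_x+1,d_y\}$, and depth $O_w(T^22^{d_xT})$.*

*Conversely, even with arbitrary leaks, a width that suffices for all $F$ and $T$ is at least $\max\{d_x,d_y\}+\mathbf 1\{d_x=d_y\}$.*

We overwrite the tokens from last to first. When we reach time $t$, the later tokens may occupy all $w$ channels, but the earlier ones still leave a channel free.

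### 5.1 Editing a single token

**Lemma 8.** *Let $\beta\in(0,1)$, and let $\varphi$ be a test at time $t$. There is a layer that acts as follows on all trains whose channel $i$ is silent before $t$. It sets $z_i[t]=0$ if $\varphi$ fails, and changes nothing else.*

*Sketch of proof.* The complete proof is in Appendix B. The remaining potential now rises through $0$ at time $t$. Its negative values before $t$ are harmless because there is no spike to relay. ∎

For tokens $a\ne a'$, let $[a\to a']$ be the map that sends $a$ to $a'$ and fixes every other token. We call it an *edge move* if $a$ and $a'$ differ in one coordinate.

**Lemma 9.** *Let $\beta\in(0,1/2]$, and consider trains whose channel $w$ is silent before $t$. For any such prefix $p$ of length $t-1$, $O(wt^2)$ layers apply a given edge move to $z[t]$ if the prefix equals $p$, and change nothing else.*

*Proof.* We build three operations.

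1. Applying Lemma 8 with a false test at times $1,\dots,\tau-1$ silences channel $i$ before $\tau$.
2. Suppose a test at time $\tau$ has $c_i=0$. Operation 1 followed by Lemma 8 sets $z_i[\tau]=0$ conditionally on this test. Negating the channel before and after lets us set it to $1$ instead. The only side effect is on channel $i$ before $\tau$.
3. Since $\beta\le1/2$, the condition $z_k[\tau]=1$ is the test $E_{e_k}[\tau]\ge1$. Apply operation 2 with this test and its negation for $\tau=t-1,\dots,1$. This copies the prefix of channel $k$ into channel $i\ne k$, flipping any prescribed positions. It uses $O(t^2)$ layers and preserves all times $\ge t$.

Let the edge move $[a\to a']$ change coordinate $i$. If $i\ne w$, copy the prefix of channel $i$ into channel $w$. Channel $i$ is now free before $t$. Copying another channel there and back flips any prescribed positions of its prefix.

Choose these flips so that $p$ becomes constantly $a_k$ on every channel $k\ne i$. Set $c_k=2a_k-1$ for $k\ne i$, and $c_i=0$. Then $E_c[t]$ attains its largest possible value exactly when the original prefix is $p$ and $z[t]\in\{a,a'\}$. Use operation 2 to set $z_i[t]=a'_i$ in that case.

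Finally, undo the flips and the first copy, and silence channel $w$ before $t$. ∎

It remains to build an arbitrary map from edge moves. This is a pebble-motion problem of the kind studied by Kornhauser et al. (1984). We give a direct proof of the case we need.

**Lemma 10.** *Let $w\ge2$ and $H=\{a\in\{0,1\}^w:a_w=0\}$. Every map $g:H\to\{0,1\}^w$ is the restriction of a composition of edge moves.*

*Proof.* Put a pebble with destination $g(a)$ on each $a\in H$. While all pebbles are in $H$, the contents of adjacent vertices $a,a'\in H$ are exchanged by
$$
[a\to a+e_w],\quad[a'\to a],\quad[a+e_w\to a'+e_w],\quad[a'+e_w\to a'] .
$$
We can therefore permute $H$ arbitrarily. Bring pebbles with equal destinations next to each other and merge them, until all destinations are distinct.

Now start from the desired final arrangement. If a pebble lies outside $H$, some vertex of $H$ is empty. Slide this vacancy within $H$ until it is adjacent to that pebble, and move the pebble into it. Repeating this brings all pebbles into $H$.

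These moves enter empty vertices, so they can be reversed. Permute the merged pebbles into the arrangement just obtained, and run the moves backward. ∎

### 5.2 Counting layers

**Lemma 11.** *Layers with at most $m$ input channels and $m$ neurons compute at most $2^{O(m^3T)}$ different maps on spike trains of length $T$.*

*Proof.* A layer has $p=O(m^2)$ real parameters. Given the input and the earlier output spikes, $v_i[t]-1$ is a polynomial of degree at most $T+1$ in these parameters. The map is determined by the signs of at most $mT2^{2mT}$ such polynomials.

Any $J\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $(8eDJ/p)^p$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Applying this bound, with repeated polynomials if necessary, proves the lemma. ∎

### 5.3 Proof of Theorem 7

*Proof.* Pad the input and target with silent channels to width $w$. For $t=T,\dots,1$, assume that the tokens after $t$ equal the target and the others equal the input. For each of the $2^{d_x(t-1)}$ prefixes, the required token at time $t$ is a function of $z[t]\in H$. Lemma 10 expresses this function by $O_w(1)$ edge moves. Lemma 9 performs them for that prefix alone. A last layer selects the $d_y$ output channels, and summing over $t$ gives the depth bound.

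For the converse, the last layer has $d_y$ neurons. Suppose the first layer has fewer than $d_x$. An output bit at time $T$ is a function of the train emitted by that layer. By Lemma 11, it can realize at most
$$
2^{O(d_x^3T)}\,2^{2^{(d_x-1)T}}
$$
Boolean functions of the input. For large $T$, this is less than the required $2^{2^{d_xT}}$.

Finally, let $d_x=d_y=d$ and $T=2$. Consider the bijection $F(z)=(z[1],z[1]\oplus z[2])$. If an SNN of width at most $d$ computes $F$, then, by induction, every layer has $d$ neurons and is a bijection.

In such a layer, fix $z[1]$. The map $z[2]\mapsto s[2]$ is injective and hence bijective, so each neuron fires on exactly half of the tokens. Its firing set is a superlevel set of its fixed row of $W$. These superlevel sets are nested, and at most one has size $2^{d-1}$. Thus $s[2]$ does not depend on $z[1]$. The same then holds for the whole network, a contradiction. ∎

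**Remark 12.** By Lemma 11, SNNs of width $w$ and depth at most $L$ compute at most $2^{O(Lw^3T)}$ maps. Some targets therefore need depth $\Omega(2^{d_xT}/(w^3T))$. The depth in Theorem 7 is optimal up to a factor $O_w(T^3)$.

## 6 Variants of SNN

We consider three common modifications of (1): recurrent connections, neurons without leak, and a hard reset.

A *recurrent SNN* adds $Vs[t-1]$ to $v[t]$, where $V$ is a weight matrix and $s[0]=0$. This lets a layer weigh the past and the current token independently. Order the prefixes $p$ of length $t-1$ by
$$
\operatorname{val}(p)=\sum_{\tau<t}\beta^{t-1-\tau}\sum_{k=1}^w2^{k-1}p_k[\tau],\qquad\beta=2^{-w-3}.
$$
Distinct prefixes have distinct values, since the inner sums are digits in base $1/\beta$.

**Lemma 13.** *Fix tokens $a\ne a'$, a time $t$, and a threshold $h$. On trains in which $a$ does not occur after $t$, one recurrent layer applies $[a\to a']$ at time $t$ if $\operatorname{val}(p)>h$, and changes nothing else.*

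The proof is in Appendix C.

**Theorem 14 (Universality of deep recurrent SNN).** *The minimal width of recurrent SNNs is $\max\{d_x,d_y\}$ for continuous causal functions. For causal maps between spike trains, it is $\max\{d_x,d_y\}+\mathbf 1\{d_x=d_y\}$.*

*Proof.* Lemma 11 and the lower bounds of Theorems 2 and 7 hold with the same proofs. Their upper bounds hold with $V=0$. It remains to compute spike-train maps at width $w=d_x>d_y$. Pad the target with zeros, so that its tokens lie in $H$.

Apply Lemma 13 unconditionally at times $T,\dots,t+1$, and then conditionally at time $t$. This performs $[a\to a']$ at all times after $t$, and at time $t$ for all prefixes above a threshold. Write $R_{>p}(a,a')$ or $R_{\ge p}(a,a')$ according to whether $p$ is excluded or included.

Process $t=T,\dots,1$, and for each $t$ process its prefixes in decreasing order. When we reach $p$, the positions affected by $R_{>p}$ already hold target tokens in $H$. If $a\notin H$, then $R_{\ge p}(a,a')$ acts only at time $t$ after prefix $p$. If $a\in H$, choose $a''\notin H$ and apply
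$$
R_{>p}(a,a''),\qquad R_{\ge p}(a,a'),\qquad R_{>p}(a'',a).
$$
This has the same effect.

The required token map after $p$ has range in $H$, so it is not bijective. Every non-bijective self-map of a finite set is a composition of maps $[a\to a']$ (Howie, 1966). We can therefore perform it and continue. ∎

An SNN is *leak-free* if every layer has $\beta=1$. These are the neurons used to convert ReLU networks into SNNs.

**Theorem 15 (Universality of deep leak-free SNN).** *The minimal width of leak-free SNNs for uniform approximation in $C(\Omega,\mathbb R^{d_y})$ is $\max\{d_x,d_y,2\}$.*

*Proof.* For the lower bound, by Theorem 2 we only need to exclude width one when $d_x=d_y=1$. Let $Z[t]$ be the cumulative input of a neuron and $m[t]$ its cumulative spike count. Then
$$
m[t]=m[t-1]+\mathbf 1\{u[0]+WZ[t]+bt-m[t-1]\ge1\}.
$$
The right side is nondecreasing in both $WZ[t]$ and the integer $m[t-1]$. By induction over times and layers, the counts in each layer are all nondecreasing in $x$ or all nonincreasing in $x$. The network is therefore monotone and cannot approximate $|x-1/2|$.

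For the upper bound, let $w=\max\{d_x,d_y,2\}$ and assume that $f$ takes values in $[0,1]^w$, padding it with zeros. Feed the currents $x_i$ to the first layer. After $K$ steps, its count vector is $n=\lfloor Kx\rfloor$, also padded with zeros. There are $P=(K+1)^{d_x}$ possible vectors. Repeated applications of $\mathrm{Del}_{K+1}$ erase all later spikes.

Suppose all channels are silent from time $t$ on, except possibly at slot $(i,t)$. Then $\mathrm{Ins}_t^\varphi$ followed by $\mathrm{Del}_{t+1}$ conditionally sets this slot, and $\mathrm{Del}_t^\varphi$ conditionally clears it. If $c$ has rationally independent coordinates, its tests totally order the count vectors at time $t-1$. Successive overwriting, as in Lemma 3, lets us write any function of that vector into the slot.

At each time, we may thus choose one coordinate and increment it for any subset of the $P$ count vectors, provided they stay distinct. For a large $M$, choose integer destinations
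$$
y_i(n)\in\lfloor Mf_i(n/K)\rfloor+K+P+\{0,\dots,P-1\},
$$
with $y_1$ injective. This can be done greedily. Move the vectors in three phases.

1. List them by nonincreasing second coordinate. One at a time, raise the second coordinate of the $k$-th vector to $K+P+1-k$. Once it moves, it lies above the unmoved vectors and below the moved ones in this coordinate.
2. Raise all coordinates except the second to their destinations. The second coordinates keep the vectors distinct.
3. Raise the second coordinates to their destinations. The first coordinates now keep the vectors distinct.

End with one idle time step, and let the readout divide the counts by $M$. The output is within $(K+2P)/M$ of $f(n/K)$. Choose $K$ large and then $M$ large. ∎

Finally, a *hard-reset SNN* replaces the last equation of (1) by $u_i[t]=v_i[t](1-s_i[t])$.

**Corollary 16 (Universality of deep hard-reset SNN).** *Theorem 7 holds for hard-reset SNNs. For continuous causal functions, their minimal width lies between $\max\{d_x,d_y\}$ and $\max\{d_x+1,d_y\}$.*

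*Proof.* Appendix B proves Lemma 8 for both resets. The rest of Section 5 and the lower bound of Theorem 2 apply unchanged.

For continuous functions with values in $[0,1]$, use a first layer with leak $1$ and currents $x_{j,i}/K$. If $x_{j,i}>0$, the neuron fires with period $\lceil K/x_{j,i}\rceil$, starting within one period. If $x_{j,i}=0$, it is silent. Its count $n_{j,i}\le K$ in the first $K^2$ steps of the window is therefore within $2$ of $Kx_{j,i}$.

Take $r=K^3$. Emitting $\lfloor(r-K^2)f(n/K)_{j,i}\rfloor$ spikes on channel $i$ in the rest of window $j$ defines a causal map on spike trains, with counts capped at $K$. Theorem 7 computes it, and its firing rates converge uniformly to $f$. ∎

## 7 Discussion

An SNN that imitates a ReLU network through its firing rates needs width at least $d_x+1$. When $d_y\le d_x$, Theorem 2 needs only $d_x$, although its output is also a firing rate. The saving comes from the timing of spikes in the hidden layers. Theorem 15 identifies what the leak contributes for static inputs: it changes the minimal width only when $d_x=d_y=1$.

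These results concern expressive power. The constructions use adjustable initial potentials and leaks, and some margins are exponentially small in $T$. We make no claim about robustness to noise or about training.

## 8 Conclusion

We determined the minimal width of deep SNNs for uniform approximation of continuous causal functions. It equals the bound imposed by the input and output dimensions, and it is attained with polynomial overhead over a Boolean circuit.

Two gaps of one neuron remain open. For feedforward SNNs on spike trains with $d_x>d_y$, we do not know whether width $d_x$ suffices. For hard-reset SNNs on continuous functions with $d_x\ge d_y$, the same question is unresolved.

## Appendix A. Proof of Lemma 1

All neurons other than $i$ copy their channels. Put $g(\tau)=1-\beta^{\tau-t}$ if $\beta<1$, and $g(\tau)=\tau-t$ if $\beta=1$. For $\eta,\kappa>0$, define
$$
P[\tau]=1+\eta g(\tau)+\kappa\bigl(E_c[\tau]-h\bigr),\qquad E_c[0]=0 .
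$$
Choose $\eta$ and then $\kappa$ so small that, for all inputs and $1\le\tau\le T$,
$$
|P[\tau]-1|<\beta^T,\qquad P[\tau]<1\ \text{ if }\tau<t,\qquad P[\tau]>1\ \text{ if }\tau>t .
$$
Also, $P[t]\ge1$ exactly when $\varphi$ holds.

Give neuron $i$ the weights $e_i+\kappa c$ and the initial potential $P[0]$. Its bias is $b=(1-\beta)(1+\eta-\kappa h)$ if $\beta<1$, and $b=\eta$ if $\beta=1$. In both cases,
$$
P[\tau]=\beta P[\tau-1]+\kappa\langle c,z[\tau]\rangle+b .
$$
As long as the neuron has copied all earlier bits, $v_i[\tau]=z_i[\tau]+P[\tau]$. Since $P[\tau]>0$, it relays every spike. It adds a spike at the first time $\tau_0$ with $z_i[\tau_0]=0$ and $P[\tau_0]\ge1$, which is the time stated in the lemma.

For $\tau>\tau_0$, induction gives
$$
v_i[\tau]=z_i[\tau]+P[\tau]-\beta^{\tau-\tau_0}.
$$
Here $1<P[\tau]<1+\beta^T$, so $P[\tau]-\beta^{\tau-\tau_0}\in(0,1)$. The neuron therefore copies all remaining bits. ∎

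## Appendix B. Proof of Lemma 8

The proof covers both resets. All neurons other than $i$ copy their channels. Let
$$
P[\tau]=\tfrac12(1-\beta^{\tau-t})+\kappa\bigl(E_c[\tau]-h\bigr).
$$
Give neuron $i$ the weights $e_i+\kappa c$, the initial potential $P[0]$, and the bias $b=(1-\beta)(\frac12-\kappa h)$. Put $\gamma=(1-\beta)/8$. Choose $\kappa>0$ so small that, for all inputs and times,
$$
\kappa|E_c[\tau]-h|\le\gamma,\qquad \delta[\tau]:=b+\kappa\langle c,z[\tau]\rangle\in[2\gamma,6\gamma].
$$

Before $t$, we have $v_i[\tau]=P[\tau]<1$, so the neuron is silent. At time $t$, its potential is $z_i[t]+\kappa(E_c[t]-h)$. It fires exactly when $z_i[t]=1$ and $\varphi$ holds. Under either reset, $u_i[t]\in[-\gamma,1)$.

If $u_i[\tau-1]\in[-\gamma,1)$, then $\beta u_i[\tau-1]+\delta[\tau]\in(0,1)$. The neuron copies $z_i[\tau]$, and either reset leaves $u_i[\tau]\in[0,1)$. Induction completes the proof. ∎

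## Appendix C. Proof of Lemma 13

By increasing $h$ slightly, assume that it is not the value of any prefix of length $t-1$. Put $\sigma=a'-a$ and $c_k=2^{k-1}$. Define an affine map $A(z)=Wz+b_0$ on tokens by
$$
A_i(z)=
\begin{cases}
z_i+\frac12,&\sigma_i=0,\\[2pt]
1+\sigma_i\Bigl(w|z_i-a_i|-\sum_{k\ne i}|z_k-a_k|\Bigr),&\sigma_i\ne0 .
\end{cases}
$$
If $z\ne a$, then $A_i(z)\ge3/2$ when $z_i=1$, and $A_i(z)\le1/2$ when $z_i=0$. If $\sigma_i\ne0$, then $A_i(a)=1$. Each row of $W$ has $\ell^1$ norm at most $2w$.

With $\beta=2^{-w-3}$, choose
$$
\begin{aligned}
V&=\beta(I-W)+\kappa\sigma c^{\mathsf T},\\
b&=(1-\beta)\bigl(b_0+(\eta-\kappa h)\sigma\bigr),\\
u[0]&=b_0+\bigl(\eta(1-\beta^{-t})-\kappa h\bigr)\sigma .
\end{aligned}
$$
Substitution in the recurrence gives $v[\tau]=A(z[\tau])+\sigma P[\tau]+e[\tau]$, where
$$
\begin{aligned}
P[\tau]&=\eta(1-\beta^{\tau-t})+\kappa\bigl(\operatorname{val}(s[1],\dots,s[\tau-1])-h\bigr),\\
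e[\tau]&=\sum_{\tau'<\tau}\beta^{\tau-\tau'}W\bigl(z[\tau']-s[\tau']\bigr).
\end{aligned}
$$
We always have $\|e[\tau]\|\le2w\beta/(1-\beta)<1/4$. Choose $\eta>0$ and then $\kappa>0$ so that $|P[\tau]|<1/4$ at all times and $P[\tau]<0$ before $t$. Every token other than $a$ is then copied.

If all earlier tokens have been copied, then $e[\tau]=0$. On input $a$, the layer emits $a$ when $P[\tau]<0$ and $a'$ when $P[\tau]>0$. It therefore copies the prefix and makes the required decision at time $t$. The remaining tokens differ from $a$, so they are copied as well. ∎
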